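# Pure Equilibria without a Gain Condition in Partially Observed Mean Field Games with Accurate Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Şen and Caines studied nonlinear mean field games in which each agent sees its own state through a noisy sensor. They obtained an equilibrium and an $O(N^{-1/2})$-Nash property by assuming a gain condition and the regular solvability of a Hamilton–Jacobi–Bellman equation on a space of densities. We consider this model with bounded measurable drift and cost, additive control, i.i.d. initial states, and a cost that is uniformly convex in the control with a Lipschitz control gradient. For every horizon and every bound on the coefficients, we show that both assumptions can be dropped once the sensor is sufficiently accurate. The best response is then unique, uses no randomization, and is a function of the conditional state density. An equilibrium exists, and it is unique under monotonicity or weak coupling. Every equilibrium is $O(1/N)$-Nash, even against a deviator who also sees the states and observations of all other agents. For scalar states it suffices that the slope of the sensor be bounded below by a large constant. Examples show that the rate is optimal, that the result covers games with several equilibria, and that the condition on the sensor cannot be omitted.

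## 1. Introduction

Mean field game (MFG) theory was initiated by Huang, Malhamé and Caines [10] and by Lasry and Lions [15]. It replaces a game among many weakly coupled agents by a control problem for a generic agent, together with a consistency condition on that agent's state distribution. The resulting control laws are decentralized, and they form approximate Nash equilibria in finite populations.

Şen and Caines [19] carried this program to nonlinear models in which an agent knows its own state only through a noisy sensor. Their main theorem gives a unique equilibrium whose control is a feedback of the nonlinear filter. It rests on two kinds of hypotheses. First, the Hamilton–Jacobi–Bellman (HJB) equation on the space of densities is assumed to have a smooth solution, with a minimizer that is Lipschitz in the density and in the mean field. Second, a gain condition $c_1c_2<1$ makes the best response map a contraction. The equilibrium is then $O(N^{-1/2})$-Nash against deviations that use all agents' observations, up to a term due to heterogeneous initial states.

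The first hypothesis contains a classical difficulty. For a partially observed diffusion, compactness yields optimal controls only in the wide sense of Fleming and Pardoux [9], which permits extra randomization; see also [8]. Existence of an optimal control adapted to the observations is recorded as an open problem in Borkar's survey [3]. The recent existence results in [7, 17] also concern wide-sense controls.

Other work on partially observed games treats different settings. Saldi, Başar and Raginsky [18] prove existence in discrete time, allowing randomized policies. Zhang, Zhang and Yao [21] work in continuous time with controls that are Lipschitz functions of the current observation, and they assume regularity of an associated belief process. As for rates, Huang and Yang [11] obtain $O(1/N)$-Nash equilibria in completely observed linear-quadratic games. Arnese and Lacker [1] prove sharp propagation of chaos for completely observed games with a smooth master equation.

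In this paper we replace both hypotheses of [19] by uniform convexity of the cost in the control and a condition on the sensor $h$. We introduce a number $\delta(h)$ that measures how well the sensor tracks an uncontrolled Brownian motion. Under the assumptions of Section 2 there is a threshold $\delta_0>0$, depending on the horizon and the bounds on the data, such that $\delta(h)\le\delta_0$ implies the following.

- Every mean field has a unique best response. It is adapted to the observations and is a feedback of the filter (Theorem 4.2).
- An equilibrium of this form exists, with no gain condition. It is unique under Lasry–Lions monotonicity or weak coupling (Theorem 4.4).
- Every equilibrium is $O(1/N)$-Nash, for a class of deviations containing that of [19] (Theorem 5.1).

Filtering at high signal-to-noise ratio has long been studied through asymptotic approximations, as in [16]. The statements above are exact and hold at a fixed noise level. To our knowledge they are new.

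The main step is a quadratic growth inequality around any optimal control (Theorem 3.6). We subtract the completely observed value function from the cost, which leaves a remainder that is small conditionally on the observations. We then compare two controls by the martingale method of Davis and Varaiya [6]. The term that can destroy convexity involves their likelihood ratio, which the agent does not observe. However, the quadratic variation of its logarithm is observed. We exploit this through a weighted Cauchy–Schwarz inequality, patterned on the proof of Fefferman's inequality [13].

The other tools are known. We use compactness and Kakutani's theorem as in [9, 14], a Yamada–Watanabe coupling as in [4], and the relative entropy method of [12].

Section 2 describes the finite game, and Section 3 studies the generic agent. Section 4 contains the fixed point analysis and the main result. Section 5 proves the $\epsilon$-Nash property, and Section 6 gives examples. Section 7 compares our hypotheses with those of [19], and Section 8 concludes.

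We write $\mathcal C^d=C([0,T];\mathbb R^d)$ and $\mathcal E(M)=\exp(M-\frac12\langle M\rangle)$. The total variation norm is $\|m\|=\sup_{|g|\le1}\int g\,dm$. Square brackets denote integration of the last argument against a possibly signed measure, as in $b[t,x,m]=\int b(t,x,x')\,m(dx')$. A *flow* is a measurable family $\mu=(\mu_t)_{t\le T}$ of probability measures on $\mathbb R^d$.

## 2. The Finite Population Game with Uniform Agents

Agent $i$, $1\le i\le N$, has state $z_i\in\mathbb R^d$, observation $y_i\in\mathbb R^q$ and control $u_i\in U$, with

$$dz_i=\Big(\frac1N\sum_{j=1}^N b(t,z_i,z_j)+u_i\Big)dt+\sigma\,dw_i,\qquad dy_i=h(t,z_i)\,dt+d\nu_i,\qquad y_i(0)=0. \tag{2.1}$$

Here $\sigma>0$, and the $w_i,\nu_i$ are independent Brownian motions. The additive form of the control is assumption (A6) of [19]. The cost of agent $i$ is

$$J_i^N(u_i,u_{-i})=\mathbb E\int_0^T\frac1N\sum_{j=1}^N L(t,z_i,u_i,z_j)\,dt. \tag{2.2}$$

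The following assumptions are in force throughout.

- **(H0)** The initial states are i.i.d. with law $\mu_0$ and are independent of the noises.
- **(H1)** $U\subset\mathbb R^d$ is nonempty, compact, convex, and contained in the centered ball of radius $K$.
- **(H2)** $b$ is Borel and $|b|\le K$.
- **(H3)** $L(t,x,u,x')$ is Borel and continuously differentiable in $u$, with $|L|,|\nabla_uL|\le K$. The gradient $\nabla_uL$ is $K$-Lipschitz in $(x,u)$. For some $\alpha>0$, the function $L-\frac\alpha2|u|^2$ is convex in $u$.
- **(H4)** $h$ is Borel and locally bounded.

The letter $C$ denotes constants that depend only on $(d,\sigma,K,\alpha,T)$ and are nondecreasing in $T$. In particular, they do not depend on $h$, $\mu_0$ or $N$.

Let $\mathcal U_i^N$ be the set of $U$-valued progressively measurable functionals of $(y_1,\dots,y_N)$ and $(z_j)_{j\ne i}$. For such controls the state drifts are bounded. By Girsanov's theorem, (2.1) has a weak solution that is unique in law, and this law defines (2.2).

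## 3. Partial Observations and the Control Problem of the Generic Agent

### 3.1. Admissible Controls and the Nonlinear Filter

Let $\mathcal W$ be the law on $\mathcal C^d$ of $z=z(0)+\sigma w^0$, where $z(0)\sim\mu_0$ and $w^0$ is an independent Brownian motion.

A *basis* is a filtered probability space $(\Omega',(\mathcal G_t),P')$ carrying a $q$-dimensional $(\mathcal G_t)$-Brownian motion $y$. A *control* is a $U$-valued $(\mathcal G_t)$-progressive process. These are the wide-sense controls of [9]. A control is *strict* if it is a progressive functional of $y$ alone. Strict controls are the pure strategies of the agent.

On $\mathcal C^d\times\Omega'$, let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $z$ and $(\mathcal G_t)$. For a control $u$ and a flow $\mu$, set

$$\Lambda=\mathcal E\Big(\int_0^\cdot h(t,z)\cdot dy\Big),\qquad D^{u,\mu}=\mathcal E\Big(\sigma^{-1}\int_0^\cdot(b[t,z,\mu_t]+u)\cdot dw^0\Big).$$

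For fixed $z$ the integrand in $\Lambda$ is deterministic and bounded, so $\Lambda_T$ has conditional mean one given $z$. Hence

$$P_0=\Lambda_T\,(\mathcal W\otimes P'),\qquad P^{u,\mu}=D_T^{u,\mu}P_0$$

are equivalent probability measures. Under $P^{u,\mu}$,

$$dz=(b[t,z,\mu_t]+u)\,dt+\sigma\,dw,\qquad dy=h(t,z)\,dt+d\nu,$$

where $(w,\nu)$ is an $(\mathcal F_t)$-Brownian motion. Under $P_0$ the same equations hold with zero state drift. The cost of the generic agent is

$$J(u,\mu)=\mathbb E^{u,\mu}\int_0^TL[t,z,u,\mu_t]\,dt.$$

Let $\mathbb V=L^2([0,T];U)$ with the weak topology, a compact metrizable space. The *strategy* of a control is the law $\pi$ of $(y,u)$ under $P'$. We write $\Pi$ for the set of strategies. Since $z$ and $(y,u)$ are independent under $\mathcal W\otimes P'$, the law of $(z,y,u)$ under $P^{u,\mu}$ is

$$\Lambda_T(z,y)\,D_T^{u,\mu}(z)\,\mathcal W(dz)\,\pi(dy,du). \tag{3.1}$$

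This law and the cost therefore depend on the control only through $\pi$, and they are affine in $\pi$. We also denote them by $P^{\pi,\mu}$ and $J(\pi,\mu)$.

By the Kallianpur–Striebel formula, the conditional law of $z(t)$ given the past of $(y,u)$ is $\varphi_t=\rho_t/\rho_t(1)$, where

$$\rho_t(g)=\int g(z(t))\,\Lambda_t(z,y)\,D_t^{u,\mu}(z)\,\mathcal W(dz). \tag{3.2}$$

For $t>0$ this conditional law has a density.

**Definition 3.1.** A control is *optimal* for $\mu$ if its strategy minimizes $J(\cdot,\mu)$ over $\Pi$. A pair $(u,\mu)$ is *consistent* if $z(t)$ has law $\mu_t$ under $P^{u,\mu}$ for every $t$. An *equilibrium* is a consistent pair in which $u$ is optimal for $\mu$. Equilibria with the same strategy and flow are identified.

### 3.2. The Accuracy of a Sensor

Define

$$\delta(h)=\inf_{\hat z}\ \sup_{s\le T}\ \operatorname{ess\,sup}\ \mathbb E_0\Big[\int_s^T\big(|z(t)-\hat z(t)|\wedge1\big)dt\ \Big|\ z(r),y(r),\ r\le s\Big],$$

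where $\hat z$ ranges over the $\mathbb R^d$-valued progressive functionals of $y$. This number does not involve $b$, $L$ or $U$. Clearly $\delta(h)\le T$.

**Proposition 3.2.**

(a) If $d=q=1$, $h=h(x)$ is $C^1$ and $|h'|\ge\kappa>0$, then $\delta(h)\le\kappa^{-1}+T(2\sigma+1)\kappa^{-1/2}$.

(b) Let $h_0:\mathbb R^d\to\mathbb R^q$ be uniformly continuous and injective, with a uniformly continuous inverse on its range. Then $\delta(\kappa h_0)\to0$ as $\kappa\to\infty$.

(c) If $\delta>0$ and $\delta(h)\le\delta$, there is an estimator $\hat z$ such that, for every basis, control, flow and $s\le T$,

$$\mathbb E^{u,\mu}\Big[\int_s^T(|z-\hat z|\wedge1)\,dt\ \Big|\ \mathcal F_s\Big]\le C\sqrt\delta. \tag{3.3}$$

*Proof.* Put $\tau=1/\kappa$. For $t\ge\tau$, set

$$X_t=\sup_{t-\tau\le r\le t}|z(r)-z(t)|,\qquad X_t'=|\nu(t)-\nu(t-\tau)|.$$

Under $P_0$, the law of $(X_t,X_t')$ does not depend on $t$, and this pair is independent of the past at time $s$ whenever $t\ge s+\tau$. Times $t<s+\tau$ contribute at most $\tau$ to the integral defining $\delta(h)$. We take $\hat z=0$ before time $\tau$.

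(a) Let $\hat z(t)=h^{-1}\big((y(t)-y(t-\tau))/\tau\big)$. The average of $h(z)$ over $[t-\tau,t]$ equals $h(z(r))$ for some $r$ in that interval. Since $h^{-1}$ is $\kappa^{-1}$-Lipschitz, $|\hat z(t)-z(t)|\le X_t+X_t'$. The mean of this bound is at most $(2\sigma+1)\sqrt\tau$.

(b) Let $\omega$ be the modulus of continuity of $h_0$, and put $Y_t=y(t)-y(t-\tau)$. Then $|Y_t-h_0(z(t))|\le\omega(X_t)+X_t'$. Let $\hat z(t)$ be the first point $x$ of a fixed dense sequence such that

$$|h_0(x)-Y_t|\le\operatorname{dist}(Y_t,h_0(\mathbb R^d))+\tau.$$

Then $|h_0(\hat z(t))-h_0(z(t))|\le2\omega(X_t)+2X_t'+\tau$, and this bound tends to zero in probability as $\kappa\to\infty$. Uniform continuity of the inverse gives the claim.

(c) Choose an estimator for which the supremum defining $\delta(h)$ is at most $2\delta$. The bound persists when we condition on $\mathcal F_s$, because $(w^0,\nu)$ is an $(\mathcal F_t)$-Brownian motion under $P_0$. Moreover,

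$$\mathbb E_0\big[(D_T^{u,\mu}/D_s^{u,\mu})^2\mid\mathcal F_s\big]\le e^{B_0},\qquad B_0:=4K^2T/\sigma^2. \tag{3.4}$$

By Cauchy–Schwarz, the left side of (3.3) is at most $(2\delta Te^{B_0})^{1/2}$. ∎

### 3.3. Estimates for Changes of Measure

Part (b) of the next lemma is in the spirit of the inequalities for stopped processes in [2]. We give a direct proof.

**Lemma 3.3.** Let $A$ and $M$ be Brownian stochastic integrals under a probability $Q$. Put $S=\langle A\rangle$ and $\bar S=\mathbb E_QS_T$, and assume $S_T,\langle M\rangle_T\le B$. Let $Q_{\theta,\lambda}=\mathcal E(\theta A+\lambda M)_T\,Q$, with expectation $\mathbb E_{\theta,\lambda}$. Below, $C_B$ depends only on $B$ and is nondecreasing in $B$.

(a) For every real $\theta$, $\ e^{-|\theta|\sqrt B}\,\bar S\le\mathbb E_{\theta,0}S_T\le e^{|\theta|\sqrt B}\,\bar S$.

(b) With $Z=\mathcal E(A)$ and the convention $0/0=0$,

$$\mathbb E_Q\int_0^T\frac{(Z_t-1)^2}{S_t}\,dS_t\le C_B\,\bar S.$$

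(c) Let $G^\theta,\Gamma^\theta$ be random variables that are $C^1$ in $\theta\in[0,1]$. Let $R\le B$ be a random variable such that

$$|G^\theta|\le B,\quad|\partial_\theta G^\theta|\le BS_T^{1/2},\quad\langle M\rangle_T\le R^2,\quad|\Gamma^\theta|\le R,\quad|\partial_\theta\Gamma^\theta|\le RS_T^{1/2}.$$

Suppose that $\mathbb E_{\theta,\lambda}R^2\le\varepsilon^2$ for $(\theta,\lambda)\in[0,1]^2$. Then $F(\theta,\lambda)=\mathbb E_{\theta,\lambda}[G^\theta+\lambda\Gamma^\theta]$ satisfies

$$|F(1,1)-F(0,1)-F(1,0)+F(0,0)|\le C_B\,\varepsilon\,(\bar S^{1/2}+\varepsilon).$$

*Proof.* The bounded brackets give moments of all orders, which justifies the differentiations below. The logarithmic derivatives of the density in $\theta$ and $\lambda$ are

$$\hat A=A_T-\langle A,\theta A+\lambda M\rangle_T,\qquad\hat M=M_T-\langle M,\theta A+\lambda M\rangle_T.$$

By Girsanov's theorem, $\mathbb E_{\theta,\lambda}\hat A^2=\mathbb E_{\theta,\lambda}S_T=:n(\theta,\lambda)$ and $\mathbb E_{\theta,\lambda}\hat M^2=\mathbb E_{\theta,\lambda}\langle M\rangle_T$.

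(a) By Cauchy–Schwarz and $S_T^2\le BS_T$, we have $|\partial_\theta n|=|\mathbb E_{\theta,\lambda}[S_T\hat A]|\le\sqrt B\,n$. Integrate this inequality.

(b) Put $X=Z-1$, fix $\eta>0$, and let $I=\mathbb E_Q\int_0^TX^4(S+\eta)^{-2}dS$. Itô's formula for the nonnegative process $X^4/(S+\eta)$ gives

$$I\le6\,\mathbb E_Q\int_0^T\frac{X^2Z^2}{S+\eta}\,dS\le6\,I^{1/2}\Big(\mathbb E_Q\int_0^TZ^4\,dS\Big)^{1/2}.$$

Since $Z^4=\mathcal E(4A)e^{6S}$, part (a) yields $I\le36e^{6B}\,\mathbb E_{4,0}S_T\le C_B\bar S$. Therefore

$$\mathbb E_Q\int_0^T\frac{X^2}{S+\eta}\,dS\le(I\bar S)^{1/2}\le C_B\bar S.$$

Now let $\eta\downarrow0$.

(c) As in (a), $|\partial_\lambda n|\le\varepsilon\sqrt{Bn}\le\sqrt B\,(n+\varepsilon^2)$. Hence $n\le C_B(\bar S+\varepsilon^2)$ on $[0,1]^2$. Furthermore,

$$\partial_\theta\partial_\lambda F=\mathbb E_{\theta,\lambda}\Big[(G^\theta+\lambda\Gamma^\theta)\big(\hat A\hat M-\langle A,M\rangle_T\big)+(\partial_\theta G^\theta+\lambda\partial_\theta\Gamma^\theta)\hat M+\Gamma^\theta\hat A+\partial_\theta\Gamma^\theta\Big].$$

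By Cauchy–Schwarz, each term is bounded in absolute value by $C_B\,\varepsilon\sqrt n$. Integrate over the square. ∎

### 3.4. McKean–Vlasov Approximation

Let $(u,\mu)$ be consistent, with $u$ strict. Let $P^\otimes$ be the law of $N$ independent copies $(z_j,y_j)$ of $(z,y)$ under $P^{u,\mu}$. Put $\hat\mu_t=\frac1N\sum_j\delta_{z_j(t)}$ and

$$\Delta_j(t)=\big|b[t,z_j,\hat\mu_t-\mu_t]\big|+\sup_{a\in U}\Big(\big|L[t,z_j,a,\hat\mu_t-\mu_t]\big|+\big|\nabla_uL[t,z_j,a,\hat\mu_t-\mu_t]\big|\Big).$$

**Lemma 3.4.** Let $P$ be obtained from $P^\otimes$ by adding bounded progressive processes $g_j$ to the drifts of the $z_j$. Suppose that $\sum_j|g_j|^2\le C_0(1+\sum_j\Delta_j^2)$. Then $\mathbb E_P\Delta_j(t)^2\le C/N$ for all $j$ and $t$, where $C$ also depends on $C_0$.

*Proof.* Under $P^\otimes$, given $z_j$, the variables $z_k(t)$ with $k\ne j$ are i.i.d. with law $\mu_t$. The term $k=j$ contributes at most $C/N$ to $\Delta_j$.

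By Hoeffding's inequality, the remaining centered averages are sub-Gaussian with parameter $CN^{-1/2}$. Their increments between $a$ and $a'$ are sub-Gaussian with parameter $CN^{-1/2}|a-a'|$. Since $U$ is a bounded subset of $\mathbb R^d$, Dudley's inequality in tail form [20, §8.1] shows that the supremum over $a$ is also sub-Gaussian with parameter $CN^{-1/2}$. Thus $\mathbb E^\otimes\exp(cN\Delta_j(t)^2)\le2$ for some $c=c(d,K)>0$.

Let $\mathrm{Ent}_t$ be the relative entropy of $P$ with respect to $P^\otimes$ up to time $t$. The entropy inequality gives

$$cN\,\mathbb E_P\Delta_j(t)^2\le\mathrm{Ent}_t+\log2.$$

Consequently,

$$\mathrm{Ent}_t=\frac1{2\sigma^2}\sum_j\mathbb E_P\int_0^t|g_j|^2dr\le C\int_0^t(1+\mathrm{Ent}_r)\,dr.$$

Gronwall's lemma gives $\mathrm{Ent}_T\le C$, and the claim follows. ∎

### 3.5. The Stochastic Optimal Control Problem

Fix a flow $\mu$ and suppress it from the notation. We first use the completely observed problem to normalize the cost.

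**Lemma 3.5.** There are a constant $J_0$ and Borel functions $\ell(t,x,a)$ and $a^\circ(t,x)\in U$ such that, for every control,

$$J(u)=J_0+\mathbb E^u\int_0^T\ell(t,z,u)\,dt. \tag{3.5}$$

The function $\ell$ is $C^1$ in $a$, and $\ell-\frac\alpha2|a|^2$ is convex in $a$. Moreover $0\le\ell\le C$, $|\nabla_a\ell|\le C$, and

$$|\nabla_a\ell(t,x,a)-\nabla_a\ell(t,x',a)|^2+\ell(t,x,a^\circ(t,x'))\le C\,(|x-x'|\wedge1). \tag{3.6}$$

*Proof.* Let

$$H(t,x,p)=\min_{a\in U}\big\{(b[t,x,\mu_t]+a)\cdot p+L[t,x,a,\mu_t]\big\}.$$

Then $H$ is $2K$-Lipschitz in $p$ and $|H(t,x,0)|\le K$. The centered Gaussian density $k_r$ with covariance $\sigma^2rI$ satisfies

$$\|\nabla k_r\|_{L^1}\le Cr^{-1/2},\qquad\|\nabla k_r(\cdot+x)-\nabla k_r\|_{L^1}\le C|x|^{1/2}r^{-3/4}.$$

By the first bound, the right side of

$$p(t,\cdot)=\int_t^T\nabla k_{r-t}*H(r,\cdot,p(r,\cdot))\,dr$$

is a contraction on bounded Borel functions, in an exponentially weighted supremum norm. Its fixed point satisfies $|p|\le C$. By the second bound, $|p(t,x)-p(t,x')|\le C|x-x'|^{1/2}$.

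Put $g(t,x)=H(t,x,p(t,x))$ and $V(t,\cdot)=\int_t^Tk_{r-t}*g(r,\cdot)\,dr$, so that $\nabla V=p$. Then

$$dV(t,z(t))=-g(t,z)\,dt+p(t,z)\cdot dz.$$

For smooth $g$ this is Itô's formula. The general case follows by mollifying $g$: the corresponding $V$ and $\nabla V$ converge pointwise and boundedly, and $z(t)$ has a density for $t>0$. Taking expectations under $P^u$ proves (3.5), with $J_0=\int V(0,\cdot)\,d\mu_0$ and

$$\ell(t,x,a)=(b[t,x,\mu_t]+a)\cdot p(t,x)+L[t,x,a,\mu_t]-g(t,x).$$

The bounds on $\ell$ and $\nabla_a\ell$, including the first term of (3.6), follow from (H3) and the bounds on $p$.

Let $a^\circ(t,x)$ be the unique minimizer of $\ell(t,x,\cdot)$, and write $a=a^\circ(t,x)$ and $a'=a^\circ(t,x')$. Since $\nabla_a\ell(t,x',a')\cdot(a-a')\ge0$, uniform convexity gives

$$0=\ell(t,x,a)\ge\ell(t,x,a')+\big(\nabla_a\ell(t,x,a')-\nabla_a\ell(t,x',a')\big)\cdot(a-a')+\tfrac\alpha2|a-a'|^2.$$

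Completing the square bounds the second term of (3.6). ∎

The next theorem is the central estimate of the paper.

**Theorem 3.6.** There is $\delta_0=\delta_0(d,\sigma,K,\alpha,T)>0$, nonincreasing in $T$, with the following property. Suppose that $\delta(h)\le\delta_0$. Let $u^*$ be optimal for a flow $\mu$, and let $u$ be any control on the same basis. Then

$$J(u,\mu)-J(u^*,\mu)\ge\gamma\,\mathbb E^{u^*,\mu}\int_0^T|u-u^*|^2dt,\qquad\gamma=\tfrac\alpha4e^{-\sqrt{B_0}}. \tag{3.7}$$

*Proof.* Let $\delta(h)\le\delta$, and let $\hat z$ be the estimator of Proposition 3.2(c). Write $P^*=P^{u^*,\mu}$, with expectation $\mathbb E^*$ and state noise $w$. Put $\ell^*_t=\ell(t,z(t),u^*(t))$.

*Step 1. The remaining cost is small given the observations.* Fix $s$ and $O\in\mathcal G_s$. Let $u'$ equal $a^\circ(t,\hat z(t))$ on $(s,T]\times O$ and $u^*$ elsewhere. The measures $P^{u'}$ and $P^*$ agree on $\mathcal F_s$, and their densities agree off $O$. Optimality of $u^*$, together with (3.5), (3.6) and (3.3), gives

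$$\mathbb E^*\Big[1_O\int_s^T\ell_t^*\,dt\Big]\le\mathbb E^{u'}\Big[1_O\int_s^T\ell(t,z,a^\circ(t,\hat z))\,dt\Big]\le C\sqrt\delta\,P^*(O).$$

Hence $\mathbb E^*[\int_s^T\ell^*_t\,dt\mid\mathcal G_s]\le C\sqrt\delta$.

*Step 2. The adjoint process is small given the observations.* Consider the bounded martingale $Y_t=\mathbb E^*[\int_0^T\ell^*_r\,dr\mid\mathcal F_t]$. Its Kunita–Watanabe decomposition is

$$Y=Y_0+\int_0^\cdot\zeta\cdot dw+Y^\perp,$$

with $Y^\perp$ orthogonal to $w$. Since $0\le\ell\le C$,

$$\mathbb E^*\Big[\int_s^T|\zeta|^2dt\ \Big|\ \mathcal F_s\Big]\le\operatorname{Var}^*\Big(\int_s^T\ell_t^*\,dt\ \Big|\ \mathcal F_s\Big)\le C\,\mathbb E^*\Big[\int_s^T\ell^*_t\,dt\ \Big|\ \mathcal F_s\Big].$$

By Step 1, $\mathbb E^*[\int_s^T|\zeta|^2dt\mid\mathcal G_s]\le C\sqrt\delta$.

Define

$$\xi_t=\nabla_a\ell(t,z,u^*)+\sigma^{-1}\zeta_t.$$

Let $\bar\xi$ be the orthogonal projection of $\xi$, in $L^2(dt\otimes P^*)$, onto the $(\mathcal G_t)$-progressive processes. Put $\tilde\xi=\xi-\bar\xi$.

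The process $\nabla_a\ell(t,\hat z,u^*)$ is $(\mathcal G_t)$-progressive. On each set $(s,T]\times O$ with $O\in\mathcal G_s$, it therefore approximates $\xi$ no better than $\bar\xi$ does. Using (3.6), (3.3) and the bound on $\zeta$, we obtain

$$\mathbb E^*\Big[\int_s^T|\tilde\xi|^2dt\ \Big|\ \mathcal G_s\Big]\le C\sqrt\delta\qquad\text{for all }s. \tag{3.8}$$

*Step 3. An identity for the cost difference.* Put

$$v=u-u^*,\qquad A=\sigma^{-1}\int_0^\cdot v\cdot dw,\qquad S=\langle A\rangle\le B_0,\qquad Z=\mathcal E(A).$$

Then $P^u=Z_TP^*$, and

$$\mathbb E^uY_T-\mathbb E^*Y_T=\mathbb E^*\langle Z,Y\rangle_T=\sigma^{-1}\mathbb E^*\int_0^TZ\,\zeta\cdot v\,dt.$$

By (3.5),

$$J(u)-J(u^*)=\mathbb E^*\int_0^TZ\,\big(\ell(t,z,u)-\ell(t,z,u^*)+\sigma^{-1}\zeta\cdot v\big)\,dt. \tag{3.9}$$

Apply (3.9) to the control $u^*+\theta v$, divide by $\theta$, and let $\theta\downarrow0$. Optimality gives $\mathbb E^*\int_0^T\bar\xi\cdot v\,dt\ge0$. The same holds with $v1_{\{\bar\xi\cdot v<0\}}$ in place of $v$, so $\bar\xi\cdot v\ge0$ almost everywhere. Also $\mathbb E^*\int_0^T\tilde\xi\cdot v\,dt=0$ by orthogonality. Since $Z>0$, uniform convexity in (3.9) now gives

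$$J(u)-J(u^*)\ge\frac{\alpha\sigma^2}2\,\mathbb E^uS_T+\mathbb E^*\int_0^T(Z-1)\,\tilde\xi\cdot v\,dt. \tag{3.10}$$

*Step 4. The last term is small.* On $\{S_t=0\}$ we have $Z_t=1$. Cauchy–Schwarz with weight $S$ gives

$$\Big|\mathbb E^*\int_0^T(Z-1)\,\tilde\xi\cdot v\,dt\Big|\le\sigma\Big(\mathbb E^*\int_0^TS_t|\tilde\xi_t|^2dt\Big)^{1/2}\Big(\mathbb E^*\int_0^T\frac{(Z_t-1)^2}{S_t}\,dS_t\Big)^{1/2}.$$

By Lemma 3.3(b), the second expectation on the right is at most $C\,\mathbb E^*S_T$. For the first, note that $v(s)$ is $\mathcal G_s$-measurable. Fubini's theorem and (3.8) therefore give

$$\mathbb E^*\int_0^TS_t|\tilde\xi_t|^2dt=\sigma^{-2}\int_0^T\mathbb E^*\Big[|v(s)|^2\int_s^T|\tilde\xi_t|^2dt\Big]ds\le C\sqrt\delta\;\mathbb E^*S_T.$$

Insert these bounds and Lemma 3.3(a) into (3.10) to get

$$J(u)-J(u^*)\ge\Big(\frac\alpha2e^{-\sqrt{B_0}}-C\delta^{1/4}\Big)\,\mathbb E^*\int_0^T|v|^2dt.$$

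Choosing $\delta=\delta_0=(\gamma/C)^4$ proves (3.7). ∎

## 4. Analysis of the Partially Observed Mean Field Game

We begin with the topological preliminaries. The set $\Pi$ is tight, because $\mathbb V$ is compact and the law of $y$ is fixed. Given that law, independence of the future increments of $y$ from the past of $(y,u)$ is a closed linear condition on $\pi$. Thus $\Pi$ is convex and weakly compact.

Let $\mathcal K$ be the set of probability measures on $\mathcal C^d$ whose density with respect to $\mathcal W$ has squared $L^2$ norm at most $e^{B_0}$. With the weak $L^2(\mathcal W)$ topology, $\mathcal K$ is convex, compact and metrizable. By (3.4) and Jensen's inequality, the law of $z$ under any $P^{\pi,\mu}$ belongs to $\mathcal K$. Each element of $\mathcal K$ defines a flow through its time marginals.

For flows, we write $\mu^n\to\mu$ if $\int g\,d\mu^n_t\to\int g\,d\mu_t$ for every $t$ and every bounded Borel $g$. Convergence in $\mathcal K$ implies this convergence of the flows.

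**Lemma 4.1.** Let $\pi^n\to\pi$ in $\Pi$ and $\mu^n\to\mu$. Then:

(a) $\mathbb E^{\pi^n,\mu^n}g(z)\to\mathbb E^{\pi,\mu}g(z)$ for every bounded Borel $g$ on $\mathcal C^d$;

(b) $\liminf_nJ(\pi^n,\mu^n)\ge J(\pi,\mu)$;

(c) $J(\pi',\mu^n)\to J(\pi',\mu)$ for every $\pi'\in\Pi$.

*Proof.* Let $u^n\to u$ in $\mathbb V$ be deterministic. We claim that $D_T^{u^n,\mu^n}\to D_T^{u,\mu}$ weakly in $L^2(\mathcal W)$. These densities are bounded in $L^2$; let $D$ be a weak limit point. For every path $z$,

$$\int_0^t(b[r,z,\mu^n_r]+u^n)\,dr\to\int_0^t(b[r,z,\mu_r]+u)\,dr.$$

The convergence is bounded, so it also holds strongly in $L^2(\mathcal W)$. We may therefore pass to the limit in the martingale property. Under $D\mathcal W$, the process

$$z(t)-z(0)-\int_0^t(b[r,z,\mu_r]+u)\,dr$$

is a martingale with bracket $\sigma^2tI$, and $z(0)\sim\mu_0$. Uniqueness in law gives $D=D_T^{u,\mu}$, which proves the claim.

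Write $c(z,u,\mu)=\int_0^TL[t,z,u,\mu_t]\,dt$. For each $(t,x)$, the functions $L[t,x,\cdot,\mu^n_t]$ are equi-Lipschitz and converge pointwise, hence uniformly on $U$. Together with convexity, this gives $\liminf_nc(z,u^n,\mu^n)\ge c(z,u,\mu)$. Thus $c(z,u^n,\mu^n)\wedge c(z,u,\mu)$ converges strongly to $c(z,u,\mu)$ in $L^2(\mathcal W)$. For $k\ge1$, put

$$\Psi_k(y,u,\mu)=\int(\Lambda_T\wedge k)\,c(z,u,\mu)\,D_T^{u,\mu}\,\mathcal W(dz).$$

By the claim, $\liminf_n\Psi_k(y,u^n,\mu^n)\ge\Psi_k(y,u,\mu)$ for each $y$.

We now use a standard fact on Young measures [5]. Suppose that probability measures on a product of two Polish spaces converge weakly and share their first marginal. Then the integral of a bounded Borel function that is lower semicontinuous in the second variable is lower semicontinuous along the sequence. Taking the second variable to be $(u,n)\in\mathbb V\times(\mathbb N\cup\{\infty\})$, we obtain

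$$\liminf_n\int\Psi_k(\cdot,\cdot,\mu^n)\,d\pi^n\ge\int\Psi_k(\cdot,\cdot,\mu)\,d\pi.$$

By (3.1) and (3.4), the truncation changes the cost by at most $CP_0(\Lambda_T>k)^{1/2}$, uniformly in the strategy and the flow. Letting $k\to\infty$ proves (b).

The same argument with $\pm g$ in place of $c$ proves (a). For fixed $(y,u)$ we have $\Psi_k(y,u,\mu^n)\to\Psi_k(y,u,\mu)$, so (c) follows by dominated convergence. ∎

**Theorem 4.2.** Assume (H0)–(H4) and $\delta(h)\le\delta_0$. Every flow $\mu$ has exactly one optimal strategy, and it is given by a strict control $u^\mu$. There is a Borel map $a^\mu:[0,T]\times\mathcal P(\mathbb R^d)\to U$ such that

$$u^\mu(t)=a^\mu(t,\varphi_t)\qquad\text{almost surely, for almost every }t. \tag{4.1}$$

*Proof.* An optimal strategy exists by compactness of $\Pi$ and Lemma 4.1(b).

*Uniqueness and strictness.* Let $\pi$ and $\pi'$ be optimal. Draw $y$ from Wiener measure. Given $y$, draw $u$ and $u'$ independently from $\pi(du\mid y)$ and $\pi'(du'\mid y)$. The conditional laws of their restrictions to $[0,t]$ depend only on $y|_{[0,t]}$. Hence $y$ is a Brownian motion for the filtration of $(y,u,u')$, and both controls are defined on one basis.

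By (3.7), $u=u'$. Thus $\pi=\pi'$, and conditional independence forces $\pi(\cdot\mid y)$ to be a Dirac mass. It follows that $u|_{[0,t]}$ is a function of $y|_{[0,t]}$ for each $t$, so $u$ has a strict version.

*Feedback form.* We use a concatenation argument of the kind employed in [8]. Fix $s$, and let $\Xi=(y(t)-y(s),u(t))_{t\ge s}$. By (3.1), (3.2) and the Markov property of $\mathcal W$, the cost incurred after time $s$ is

$$\mathbb E_\pi\Big[\rho_s(1)\int\psi(x,\Xi)\,\varphi_s(dx)\Big].$$

Here $\psi(x,\Xi)$ is the Wiener expectation, starting from $z(s)=x$ with $\Xi$ frozen, of

$$\frac{\Lambda_TD^{u,\mu}_T}{\Lambda_sD^{u,\mu}_s}\int_s^TL[t,z,u,\mu_t]\,dt.$$

This function does not depend on $\pi$.

Define $\pi^s$ by keeping the law of $(y,u)$ on $[0,s]$ and then drawing $\Xi$ from its conditional law given $\varphi_s$ under the probability $\rho_s(1)\pi$. Both $\rho_s(1)$ and $\varphi_s$ are functions of the past. Under this conditional law, the first component of $\Xi$ therefore remains a Brownian motion for the filtration of $\Xi$. Hence $\pi^s\in\Pi$.

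By construction, $\pi^s$ has the same cost as $\pi$, so $\pi^s=\pi$. Consequently, the conditional law of $\Xi$ given the past depends only on $\varphi_s$.

For almost every $s$, the value $u(s)$ is almost surely the limit of both its left and its right time averages. It is thus a function of the past and also a function of $\Xi$. Conditioning on the past shows that it is a function of $\varphi_s$. A Borel version of the conditional expectation of $u(s)$ given $(s,\varphi_s)$, under $ds\otimes\pi$, gives (4.1). ∎

### 4.1. Fixed Point Analysis and the Main Result

Let $\chi\le2K$ be the largest oscillation in $x'$ of $b$, $L$ and $\nabla_uL$, over all values of their other arguments. It measures the strength of the coupling. Lipschitz dependence of the best response on the flow is assumed in [19]. In mean square, it follows from (3.7).

**Lemma 4.3.** If $\delta(h)\le\delta_0$, then for all flows $\mu$ and $\mu'$,

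$$\Big(\mathbb E^{u^\mu,\mu}\int_0^T|u^{\mu'}-u^\mu|^2dt\Big)^{1/2}\le C\chi\sqrt T\,\sup_t\|\mu'_t-\mu_t\|.$$

*Proof.* Put $u^\theta=u^\mu+\theta(u^{\mu'}-u^\mu)$. Apply Lemma 3.3(c) with $Q=P^{u^\mu,\mu}$ and

$$A=\sigma^{-1}\int_0^\cdot(u^{\mu'}-u^\mu)\cdot dw,\qquad M=\sigma^{-1}\int_0^\cdot b[t,z,\mu'_t-\mu_t]\cdot dw,$$

$$G^\theta=\int_0^TL[t,z,u^\theta,\mu_t]\,dt,\qquad\Gamma^\theta=\int_0^TL[t,z,u^\theta,\mu_t'-\mu_t]\,dt.$$

We may take $R=\varepsilon=C\chi\sqrt T\sup_t\|\mu'_t-\mu_t\|$. Here $F(\theta,0)=J(u^\theta,\mu)$ and $F(\theta,1)=J(u^\theta,\mu')$.

By (3.7), $F(1,0)-F(0,0)\ge\gamma\sigma^2\bar S$. By optimality of $u^{\mu'}$, $F(0,1)\ge F(1,1)$. Hence $\gamma\sigma^2\bar S\le C\varepsilon(\bar S^{1/2}+\varepsilon)$, which gives $\bar S^{1/2}\le C\varepsilon$. ∎

In the present setting, the monotonicity condition of Lasry and Lions [15] reads as follows.

- **(M)** The drift $b$ does not depend on $x'$, and $L=L_0(t,x,u)+L_1(t,x,x')$. For all $t$ and all probability measures $m,m'$,
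$$\iint L_1(t,x,x')\,(m-m')(dx)\,(m-m')(dx')\ge0.$$

**Theorem 4.4 (Main Result).** Assume (H0)–(H4), with arbitrary $T$ and $K$. There are constants $\delta_0>0$ and $C_*<\infty$, depending only on $(d,\sigma,K,\alpha,T)$, such that the following hold whenever $\delta(h)\le\delta_0$.

(i) The partially observed mean field game has an equilibrium.

(ii) In every equilibrium the control is strict, is the unique best response to the flow, and has the feedback form (4.1).

(iii) The equilibrium is unique if (M) holds or if $C_*\chi\sqrt T<1$.

*Proof.* (i) For $m\in\mathcal K$, let $\Upsilon(m)\subset\mathcal K$ be the set of laws of $z$ under $P^{\pi,m}$, where $\pi$ is optimal for the flow of $m$. This set is nonempty by Lemma 4.1(b), and convex by (3.1).

Suppose that $m^n\to m$ and that $\pi^n$ is optimal for $m^n$. Along a subsequence, $\pi^n\to\pi$. For every $\pi'\in\Pi$, Lemma 4.1 gives

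$$J(\pi,m)\le\liminf_nJ(\pi^n,m^n)\le\lim_nJ(\pi',m^n)=J(\pi',m).$$

Thus $\pi$ is optimal for $m$. By Lemma 4.1(a), the graph of $\Upsilon$ is closed. The Kakutani–Fan–Glicksberg theorem gives $m\in\Upsilon(m)$, which is an equilibrium.

(ii) This is Theorem 4.2.

(iii) Let $(u,\mu)$ and $(u',\mu')$ be equilibria. Under (M) the state law does not depend on the flow, so

$$J(u',\mu)-J(u,\mu)+J(u,\mu')-J(u',\mu')=-\int_0^T\!\!\iint L_1\,d(\mu_t-\mu'_t)\,d(\mu_t-\mu'_t)\,dt\le0. \tag{4.2}$$

By (3.7), $u=u'$, and then $\mu=\mu'$.

Without (M), use the notation of Lemma 4.3. Pinsker's inequality on $\mathcal F_t$ gives

$$\|\mu'_t-\mu_t\|^2\le\mathbb E_Q\langle A+M\rangle_t\le2\bar S+C\int_0^t\|\mu_r'-\mu_r\|^2dr.$$

By Gronwall's lemma and Lemma 4.3,

$$\sup_t\|\mu'_t-\mu_t\|\le C\bar S^{1/2}\le C_*\chi\sqrt T\,\sup_t\|\mu'_t-\mu_t\|.$$

If $C_*\chi\sqrt T<1$, then $\mu=\mu'$, and hence $u=u'$. ∎

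**Remark 4.5.** By Proposition 3.2, the theorem applies in the scalar model whenever $\inf|h'|\ge\kappa_0(\sigma,K,\alpha,T)$. In any dimension it applies to $h=\kappa h_0$ for all large $\kappa$, with $h_0$ as in Proposition 3.2(b). Since $\delta(h)\le T$, it also applies to every sensor, with uniqueness, when $T\le T_0(d,\sigma,K,\alpha)$.

The proof of (i) does not use the accuracy of the sensor. Wide-sense equilibria therefore always exist, and accuracy is what makes them pure.

## 5. The $\epsilon$-Nash Property of the Equilibrium Control Laws

**Theorem 5.1.** Assume (H0)–(H4) and $\delta(h)\le\delta_0$. Let $(u^*,\mu)$ be any equilibrium, and put $u_j^*(t)=u^*(t,y_j)$. Then, for every $N$ and $i$,

$$J_i^N(u_i^*,u_{-i}^*)-\frac CN\le\inf_{u\in\mathcal U_i^N}J_i^N(u,u_{-i}^*)\le J_i^N(u_i^*,u_{-i}^*).$$

*Proof.* Only the first inequality needs proof. Take $i=1$ and $u\in\mathcal U_1^N$, and put $u^\theta=u_1^*+\theta(u-u_1^*)$.

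We first disconnect agent 1 from the others. Set

$$\tilde\mu_t=\frac1N\mu_t+\frac1N\sum_{j\ge2}\delta_{z_j(t)},\qquad\text{so that}\quad\|\hat\mu_t-\tilde\mu_t\|\le\frac2N.$$

Let $Q$ be the law under which $z_1$ has drift $b[t,z_1,\mu_t]+u_1^*$, and each $z_j$ with $j\ge2$ has drift $b[t,z_j,\tilde\mu_t]+u_j^*$. Under $Q$, the pair $(z_1,y_1)$ has the law of the generic agent and is independent of $\omega'=(z_j,y_j)_{j\ge2}$.

With $w_j$ the state noises under $Q$, define

$$A=\sigma^{-1}\int_0^\cdot(u-u_1^*)\cdot dw_1,$$

$$M=\sigma^{-1}\int_0^\cdot b[t,z_1,\hat\mu_t-\mu_t]\cdot dw_1+\sigma^{-1}\sum_{j\ge2}\int_0^\cdot b[t,z_j,\hat\mu_t-\tilde\mu_t]\cdot dw_j,$$

$$G^\theta=\int_0^TL[t,z_1,u^\theta,\mu_t]\,dt,\qquad\Gamma^\theta=\int_0^TL[t,z_1,u^\theta,\hat\mu_t-\mu_t]\,dt.$$

In the notation of Lemma 3.3, $Q_{\theta,1}$ is the law of (2.1) under the controls $(u^\theta,u^*_{-1})$. Thus

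$$F(\theta,1)=J_1^N(u^\theta,u_{-1}^*).$$

The pathwise bounds of Lemma 3.3(c) hold with $B=C$ and

$$R^2=C\Big(\frac1N+\int_0^T\Delta_1(t)^2dt\Big).$$

For $(\theta,\lambda)\in[0,1]^2$, the measure $Q_{\theta,\lambda}$ is obtained from $P^\otimes$ by adding drifts with $|g_1|\le C$ and $|g_j|\le\Delta_j+C/N$ for $j\ge2$. Lemma 3.4 gives $\mathbb E_{\theta,\lambda}R^2\le C/N$. We may therefore take $\varepsilon=CN^{-1/2}$.

Under $Q_{\theta,0}$, the law of $\omega'$ does not depend on $\theta$. Given $\omega'$, agent 1 is a generic agent facing the flow $\mu$. It uses the strict control obtained by freezing $\omega'$ in $u^\theta$. Applying (3.7) conditionally on $\omega'$ and integrating gives

$$F(1,0)-F(0,0)\ge\gamma\sigma^2\bar S.$$

Lemma 3.3(c) now yields

$$J_1^N(u,u^*_{-1})-J_1^N(u_1^*,u^*_{-1})\ge\gamma\sigma^2\bar S-C\sqrt{\bar S/N}-\frac CN.$$

Minimizing the right side over $\bar S\ge0$ gives the lower bound $-C/N$. ∎

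## 6. Three Explicit Examples

In all three examples,

$$d=q=1,\quad\sigma=T=1,\quad\mu_0=\mathcal N(0,1),\quad U=[-1,1],\quad b=0,\quad h(x)=\kappa x.$$

The costs are smooth and satisfy (H3). Theorems 4.4 and 5.1 therefore apply when $\kappa$ is large. Each game is invariant under the reflection $(z,y,u)\mapsto(-z,-y,-u)$. For a flow $\mu$, write $s_t=\int\sin x\,\mu_t(dx)$.

**Example 6.1 (no gain condition can hold).** Let $L=\frac12u^2-\beta\sin x\sin x'$. Since $b=0$, each strategy $\pi$ determines a flow, and $s_t(\pi)$ is affine in $\pi$. By Lemma 4.1, the functional

$$\Phi(\pi)=\frac12\,\mathbb E^\pi\int_0^1u^2dt-\frac\beta2\int_0^1s_t(\pi)^2dt$$

attains its minimum on $\Pi$. Differentiating along segments in $\Pi$ shows that a minimizer is an equilibrium.

For $u\equiv1$ we have $\Phi=\frac12-\frac\beta2\int_0^1e^{-(1+t)}\sin^2t\,dt$, whatever $\kappa$ is. Fix $\beta$ so that this number is negative. A minimizer then has $s\not\equiv0$. The minimizer, its reflection and $u\equiv0$ give three equilibria with distinct flows.

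For large $\kappa$, all three are strict and $O(1/N)$-Nash. The best response map on flows has at least three fixed points, so it is not a contraction in any metric.

**Example 6.2 (the condition on the sensor cannot be omitted).** Let

$$L=\tfrac12u^2+10\cos x+\sin x\sin x'.$$

Condition (M) holds, so for large $\kappa$ there is a unique equilibrium, and it is strict. We show that for $\kappa=0$ no equilibrium is strict.

Apply (4.2) to an equilibrium and its reflection. The left side is nonnegative, so $s_t=0$ for almost every $t$.

Put $x_t=\int_0^tu\,dr$ and $c_t=e^{-(1+t)/2}$. Given $(y,u)$, the state $z(t)$ has law $\mathcal N(x_t,1+t)$. By optimality, the path $x$ almost surely minimizes

$$I(x)=\int_0^1\big(\tfrac12\dot x_t^2+10c_t\cos x_t\big)\,dt\qquad\text{subject to }x_0=0,\ |\dot x|\le1.$$

The zero path is not a minimizer, because the path $x_t=t$ lowers $I$ by at least $10e^{-1}(1-\sin1)-\frac12>0$.

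Let $x$ be a minimizer, and let $x^\sharp$ be the primitive of the decreasing rearrangement of $|\dot x|$. Then $\int(\dot x^\sharp)^2=\int\dot x^2$ and $|x|\le x^\sharp\le1$. Since the cosine is strictly decreasing on $[0,1]$, minimality forces $|x|=x^\sharp$. This function is concave, nondecreasing and not identically zero. Hence $x$ has a constant nonzero sign on $(0,1]$.

If the control were strict, this sign would be determined by $y$ on every interval $[0,t]$ with $t>0$. By Blumenthal's zero–one law it would be deterministic. Then $s_t=c_t\,\mathbb E\sin x_t\ne0$ for all $t>0$, a contradiction.

**Example 6.3 (the rate $1/N$ is optimal).** Let $L=\frac12u^2+u\sin x'$ and $\kappa>0$. The control $u^*\equiv0$, with its centered Gaussian flow, is an equilibrium. Under it, $(y(t),z(t))$ is centered Gaussian with positive covariance for $t>0$. Therefore

$$c:=\int_0^1\mathbb E[\sin y(t)\sin z(t)]\,dt=\int_0^1e^{-\frac12(\operatorname{Var}y(t)+\operatorname{Var}z(t))}\sinh\operatorname{Cov}(y(t),z(t))\,dt\in(0,1].$$

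Let agent 1 deviate to

$$u(t)=-\frac cN\sum_{j\ge2}\sin y_j(t).$$

This control uses observations only, and it does not affect the other agents. We have $\mathbb Eu(t)^2\le c^2(N-1)/N^2$, and the term $\frac1N u\sin z_1$ in (2.2) contributes at most $N^{-3/2}$. Hence

$$J_1^N(u,u^*_{-1})-J_1^N(u_1^*,u^*_{-1})\le-\frac{c^2(N-1)}{2N^2}+N^{-3/2}.$$

The order in Theorem 5.1 therefore cannot be improved.

## 7. Comparison with the Contraction Approach

The hypotheses of [19] and those of Theorem 4.4 are not nested. We add uniform convexity in the control, a Lipschitz control gradient and the condition $\delta(h)\le\delta_0$, and we take the initial states to be identically distributed. In exchange, we remove all assumptions on the solutions of the Zakai and HJB equations, the smoothness of $b$, $L$ and $h$ in the state, and the gain condition for existence. All our hypotheses concern the data. Example 6.1 shows that they cover games beyond the reach of a contraction argument, and that uniqueness needs an additional condition.

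Three limitations should be noted. The feedback (4.1) is only shown to be Borel, and the closed-loop state equations are solved in the weak sense. We do not prove that the HJB equation on densities has a classical solution. Finally, our threshold $\delta_0$ decreases as $T$ and $K$ grow, so we do not claim that one fixed sensor suffices for all horizons.

## 8. Conclusions

With additive control and a cost that is uniformly convex in the control, a sufficiently accurate sensor forces the partially observed cost to grow quadratically away from its minimizer. Under (H0)–(H4), this gives a unique best response adapted to the observations, pure equilibria without a gain condition, and the optimal $O(1/N)$ Nash bound against centralized deviations. We leave open whether the required accuracy can be made independent of the horizon when the dynamics are ergodic.
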